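# Uniqueness or density of equilibria in the reinsurance and investment problem with delay under random risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the equilibrium condition determines the behavior of an insurer with random risk aversion. The insurer has exponential utility with finitely many possible risk aversions, buys proportional reinsurance, and invests in a Brownian market with a bounded market price of risk. Her wealth follows a linear delay equation. Admissible strategies may depend on the whole history, subject to a BMO condition and a bound on conditional exponential moments. The answer depends on the probability $p_n$ of the largest risk aversion. If $p_n\ge 1/2$, all equilibria obey a common a priori bound, and the equilibrium is unique when the market price of risk is deterministic. If $p_n<1/2$, equilibria exist for every horizon and are dense among all strategies: every strategy agrees with some equilibrium up to time $T-\varepsilon$, with probability at least $1-\varepsilon$. In this case equilibrium values are unbounded below. The dichotomy already occurs in the Black–Scholes market with two possible risk aversions, and it requires no structural relation among the delay parameters.

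**Keywords:** Reinsurance and investment; delay; random risk aversion; time-inconsistency; uniqueness of equilibrium; quadratic BSDE system.

**AMS Subject Classification:** 91G05, 91G10, 93E20, 60H10.

## 1 Introduction

An insurer who chooses a retention level and a portfolio needs a measure of her own aversion to risk, and this quantity is rarely known. Desmettre and Steffensen [5] proposed to treat it as a random variable and to maximize the average of the resulting certainty equivalents. This criterion is time-inconsistent. Following Strotz [22], one therefore looks for an equilibrium among the successive selves of the decision maker; see [2, 7] for continuous-time formulations.

Kang, Gou and Huang brought this criterion to insurance, first under Heston's model [9] and then for a wealth process with delay [10], of the type used in [3, 21]. For exponential utility in the Black–Scholes market, they obtained an explicit equilibrium under two algebraic relations among the delay parameters. They then studied how it responds to the parameters. Such conclusions describe the insurer's behavior only if other equilibria are absent or can be set aside.

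Uniqueness is known for some time-inconsistent linear-quadratic problems [8], while indeterminacy is familiar in infinite-horizon saving problems [13]. For random risk aversion, the results known to us concern restricted classes of strategies. With power utility and deterministic coefficients, Liang, Wang and Xia [14] proved existence and uniqueness among deterministic strategies under moment and boundedness conditions. Cheng, Liang, Wang and Xia [4] found all deterministic equilibria in that model. There is at most one when the mean risk aversion is finite, and there can be infinitely many when it is infinite. They also report a well-posedness theorem of He, Jiang and Xia for the Riccati equation of the Heston case. General adapted strategies for law-dependent preferences lead to systems of quadratic backward stochastic differential equations (BSDEs) [15]. Such systems can fail to have solutions [6], and can have several for specially constructed terminal data [24].

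We study the exponential utility problem of [10] over adapted strategies, in markets with a bounded market price of risk. Let the risk aversion take values $\gamma_1<\dots<\gamma_n$ with probabilities $p_1,\dots,p_n$. Our contributions are the following.

1. Admissible equilibria correspond exactly to bounded solutions of a quadratic BSDE system with zero terminal value. The algebraic relations among the delay parameters are not needed (Theorem 3.1).
2. If $p_n\ge1/2$, every type weakly prefers every equilibrium to taking no risk. If the market price of risk is also deterministic, the deterministic equilibrium is the only admissible one (Theorem 4.1).
3. If $p_n<1/2$, equilibria exist for all horizons, including in incomplete and non-Markovian markets. They approximate every strategy in probability, and their values are unbounded below (Theorem 5.1).

The threshold does not involve the sizes of the risk aversions, the horizon, the market or the delay. The two distributions used in the numerical study of [10] lie on opposite sides of it.

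The construction rests on a feature of reinsurance. Retention cannot be negative, so claims noise can be observed but cannot be sold short. Continuation values can therefore fluctuate in two ways, with or without a hedge. The first difficulty is to keep these values bounded, which we do by combining the two kinds of fluctuation. The second is to bring all $n$ of them exactly to zero before the terminal time.

Several ideas come from earlier work. Self-generating sets of continuation values are due to Abreu, Pearce and Stacchetti [1], and tangential noise at the boundary of such a set appears in Sannikov [20]. Non-uniqueness of martingales on manifolds was studied by Kendall [12]. Accelerated Brownian clocks are used in the BSDE constructions of [6, 18, 24]. The linear combinations in our uniqueness proof are in the spirit of the a priori boundedness condition of Xing and Žitković [25].

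Section 2 describes the model, and Section 3 gives the verification theorem. Sections 4 and 5 treat the two sides of the threshold. Section 6 contains examples, Section 7 concludes, and the Appendices contain the longer proofs.

## 2 Model setup

Fix $T>0$. Let $W=(W_1,\dots,W_d)$, $d\ge2$, be a Brownian motion with its augmented filtration, and write $\mathbb E_t$ for conditional expectation. A progressive process $z$ belongs to BMO if

$$\|z\|_{\rm BMO}^2:=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|z(s)|^2ds\Big\|_\infty<\infty,$$

where $\tau$ ranges over stopping times. We use three standard facts [11]. If $z\in{\rm BMO}$, the stochastic exponential of $\int z\cdot dW$ is a uniformly integrable martingale. The BMO norms under $\mathbb P$ and under the measure with this density are equivalent. Finally, $\int_0^T|z|^2ds$ has a finite exponential moment of some positive order.

The letter $K$ denotes a constant that may change from line to line. The coordinate vectors are $\iota_1,\dots,\iota_d$ in $\mathbb R^d$ and $e_1,\dots,e_n$ in $\mathbb R^n$.

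### 2.1 Surplus process

As in [10], the surplus under a retention level $q(t)\ge0$ follows the diffusion approximation

$$dR(t)=a[\eta+\eta_2q(t)]dt+bq(t)dW_1(t),$$

where $a,b,\eta_2>0$ and $\eta\le0$. A level above one represents new business.

### 2.2 Financial market

The interest rate $r$ is constant, and the risky asset satisfies

$$dS(t)=S(t)[\mu(t)dt+\sigma(t)dW_2(t)].$$

The coefficients $\mu$ and $\sigma>0$ are progressive and may depend on the entire path of $W$. Throughout, we assume that the market price of risk

$$\theta(t)=\Big(\frac{a\eta_2}{b},\frac{\mu(t)-r}{\sigma(t)},0,\dots,0\Big)$$

is bounded. The Black–Scholes model of [10] has $d=2$ and constant $\theta$.

### 2.3 Wealth process with delay

Let $\pi(t)$ be the amount held in the risky asset. Fix $h>0$ and $\alpha,\beta,B,C\ge0$, and put $A=r-B-C$. With

$$M_1(t)=\int_{-h}^0e^{\alpha s}X(t+s)ds,\qquad M_2(t)=X(t-h),$$

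the wealth process starts from a given continuous path on $[-h,0]$ and solves

$$dX=[AX+BM_1+CM_2+a\eta]dt+bq(dW_1+\theta_1dt)+\sigma\pi(dW_2+\theta_2dt).\tag{2.1}$$

The insurer evaluates $X(T)+\beta M_1(T)$. Let $\Psi$ vanish on $(-\infty,0)$, satisfy $\Psi(0)=1$, and solve

$$\Psi'(t)=A\Psi(t)+B\int_{-h}^0e^{\alpha s}\Psi(t+s)ds+C\Psi(t-h)\quad\text{for a.e. }t>0.$$

Define

$$k(t)=\Psi(T-t)+\beta\int_{-h}^0e^{\alpha s}\Psi(T-t+s)ds.$$

**Lemma 2.1.** *The function $k$ is continuous and positive on $[0,T]$. There is a constant $x^\circ$, independent of $(q,\pi)$, such that*

$$X(T)+\beta M_1(T)=x^\circ+\int_0^Tk\,\big[bq(dW_1+\theta_1dt)+\sigma\pi(dW_2+\theta_2dt)\big].$$

*Proof.* See Appendix A. ∎

Under assumption (A2) of [10], one has $k(t)=e^{(A+\beta)(T-t)}$. We do not make that assumption.

## 3 Problem formulation and verification theorem

Let $n\ge2$, $0<\gamma_1<\dots<\gamma_n$, $p_j>0$ and $\sum_jp_j=1$. For any family $(y_j)$ of numbers or vectors, write $\bar y=\sum_jp_jy_j$. Put $g_j=\gamma_j/\bar\gamma$, so that $\bar g=1$. We identify $(q,\pi)$ with the exposure

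$$\xi=\bar\gamma k\,(bq,\sigma\pi,0,\dots,0)\in\mathcal K:=[0,\infty)\times\mathbb R\times\{0\}^{d-2}.$$

A *strategy* is a progressive $\mathcal K$-valued process $\xi$ with $\int_0^T|\xi|^2dt<\infty$ a.s. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified. Set

$$G(t)=\int_0^t\xi\cdot(dW+\theta ds),\qquad Y_j(t)=\ln\mathbb E_t\,e^{-g_j(G(T)-G(t))}.\tag{3.1}$$

By Lemma 2.1, the expected certainty equivalent is

$$J^\xi(t):=-\sum_j\frac{p_j}{\gamma_j}\ln\mathbb E_t\,e^{-\gamma_j(X(T)+\beta M_1(T))}=x^\circ+\frac{G(t)}{\bar\gamma}-\sum_j\frac{p_j}{\gamma_j}Y_j(t).\tag{3.2}$$

The value $-\infty$ is allowed.

**Definition 3.1.** A strategy $\xi$ is *admissible* if $\xi\in{\rm BMO}$ and $Y_n$ is bounded above by a constant.

For an admissible strategy, $G$ is a true martingale under the measure that makes $W+\int\theta\,dt$ Brownian. Doubling strategies are therefore excluded.

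**Definition 3.2.** Given strategies $\xi$ and $\xi'$, let $\xi^{t,\varepsilon}$ equal $\xi'$ on $[t,t+\varepsilon)$ and $\xi$ elsewhere. An admissible $\xi$ is an *equilibrium* if, for every strategy $\xi'\in{\rm BMO}$ and almost every $t$,

$$\varepsilon^{-1}\big(J^{\xi^{t,\varepsilon}}(t)-J^\xi(t)\big)^+\to0\quad\text{in probability as }\varepsilon\downarrow0.\tag{3.3}$$

This is the spike-variation definition of [7]. We impose it for almost every $t$ because $\theta$ is only measurable; compare [15]. Theorem 5.1(iii) shows that the multiplicity does not come from this choice.

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. For $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, define

$$f_j(\theta,z)=g_j\,\theta\cdot\Pi(\theta+\bar z)-\tfrac12\big|g_j\Pi(\theta+\bar z)-z_j\big|^2.$$

Since $\Pi$ is $1$-Lipschitz and $\Pi(0)=0$,

$$|f(\theta,z)-f(\theta',z')|\le K(|\theta|+|\theta'|+|z|+|z'|)(|\theta-\theta'|+|z-z'|).\tag{3.4}$$

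Consider the system

$$dY_j=Z_j\cdot dW+f_j(\theta,Z)dt,\qquad Y_j(T)=0,\qquad j=1,\dots,n.\tag{3.5}$$

A *bounded solution* has $Y$ bounded, continuous and adapted, and $Z$ progressive with $\int_0^T|Z|^2dt<\infty$ a.s.

**Theorem 3.1.** *A strategy $\xi$ is an equilibrium if and only if $\xi=\Pi(\theta+\bar Z)$ for a bounded solution $(Y,Z)$ of (3.5). In that case $Y$ is given by (3.1), and $\|Z\|_{\rm BMO}$ is bounded in terms of $n$, $T$, $\|\theta\|_\infty$ and $\|Y\|_\infty$.*

*Proof.* See Appendix B. ∎

## 4 Equilibrium strategies when $p_n\ge1/2$

**Theorem 4.1.** *Assume that $p_n\ge1/2$.*

*(i) Every equilibrium satisfies*

$$-\tfrac12\|\theta\|_\infty^2(T-t)\le Y_j(t)\le0,\qquad j=1,\dots,n.$$

*The set of equilibria is bounded in BMO.*

*(ii) If (3.5) has a bounded solution whose integrand $Z$ is also bounded, then there is exactly one equilibrium.*

*(iii) If $\theta$ is deterministic, the unique equilibrium is*

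$$\hat q(t)=\frac{a\eta_2}{b^2\bar\gamma k(t)},\qquad\hat\pi(t)=\frac{\mu(t)-r}{\sigma^2(t)\bar\gamma k(t)}.\tag{4.1}$$

*Proof.* See Appendix C. ∎

**Remark 4.1.** With constant coefficients and (A2), formula (4.1) is the strategy found in [10]. For deterministic $\theta$ it is an equilibrium for every value of $p_n$. Appendix C also shows that it is then the only equilibrium with uniformly bounded exposure.

## 5 Equilibrium strategies when $p_n<1/2$

The following theorem is our main result.

**Theorem 5.1.** *Assume that $p_n<1/2$.*

*(i) For every strategy $\xi^*$ and every $0<\varepsilon<\min(1,T)$, there is an equilibrium $\xi$ such that*

$$\mathbb P\Big(\xi=\xi^*\text{ on }[0,T-\varepsilon]\ \text{ and }\int_0^T|\xi-\xi^*|^2dt\le\varepsilon\Big)\ge1-\varepsilon.$$

*(ii) The set of vectors $Y(0)$ attained by equilibria contains balls of arbitrarily large radius lying in $(0,\infty)^n$. In particular, there is a continuum of equilibria, and their values $J^\xi(0)$ are unbounded below.*

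*(iii) If $\theta$ is deterministic and $\xi^*$ is bounded, the equilibria in (i) and (ii) can be chosen to satisfy (3.3) at every $t\in[0,T)$.*

*Proof.* See Appendix G, which uses the results of the next two subsections. ∎

**Corollary 5.1.** *Say that $\xi^i\to\xi$ if $\int_0^T|\xi^i-\xi|^2dt\to0$ in probability. In every market of Section 2, equilibria are dense in the set of all strategies if and only if $p_n<1/2$.*

*Proof.* Sufficiency is Theorem 5.1(i). If $p_n\ge1/2$, Theorem 4.1(i) and Fatou's lemma give a common bound on $\mathbb E\int_0^T|\xi|^2dt$ for all limits of equilibria. ∎

**Remark 5.1.** The equilibrium in (i) includes, with small probability, a final episode of heavy risk taking. The severity of that episode depends on the earlier market path. It creates a hedging demand that makes each earlier self choose $\xi^*$. These strategies are path-dependent, and they need not be bounded or continuous in time. They do not contradict the results of [10], which concern continuous feedback strategies.

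**Remark 5.2.** The proofs use only that $\theta$ is bounded and that $\mathcal K$ is a closed convex cone with $\pm\iota_2\in\mathcal K\subset\{\xi_1\ge0\}$. For such a cone, (4.1) is replaced by $\xi=\Pi(\theta)$. The results therefore also apply to pure investment problems with an observed but untraded Brownian motion.

### 5.1 A self-generating ball

For $y\in\mathbb R^n$ and $\vartheta\in[0,\pi/2]$, define

$$Q_\vartheta(y)_j=y_j^2\sin^2\vartheta+(y_j-g_j\bar y)^2\cos^2\vartheta,\qquad\nu(\vartheta)=-\iota_1\sin\vartheta+\iota_2\cos\vartheta.$$

Suppose that $\bar y>0$ or $\vartheta=0$. Then $\Pi(\bar y\,\nu(\vartheta))=\bar y\cos\vartheta\,\iota_2$. Hence, for $\Lambda>0$,

$$f(0,\zeta)=-\tfrac12\Lambda^2Q_\vartheta(y)\qquad\text{when }\zeta_j=\Lambda y_j\nu(\vartheta)\text{ for all }j.\tag{5.1}$$

The angle $0$ describes a hedged fluctuation, and the angle $\pi/2$ an unhedged one.

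**Definition 5.1.** An *arc* is a $C^2$ curve $\varphi$ in $\mathbb R^n$, defined on a compact interval, that solves

$$\varphi''(s)=-Q_{\vartheta(s)}(\varphi'(s))\tag{5.2}$$

for a Lipschitz function $\vartheta$, where either $\vartheta\equiv0$ or $\overline{\varphi'}>0$ throughout. A *spoke* is an arc on an interval $[0,s_+]$ such that $\varphi(0)=0$, all coordinates of $\varphi'$ are positive, and $\vartheta=\pi/2$ near $s=0$. An arc *passes through* $x$ if it takes the value $x$ at an interior parameter.

By (5.1) and Itô's formula, an arc evaluated at a suitable time-changed Brownian motion follows the dynamics in (3.5) with $\theta=0$.

Call a unit vector $\ell\in\mathbb R^n$ *blocking* if $\ell\cdot Q_0(y)\ge0$ and $\ell\cdot Q_{\pi/2}(y)\ge0$ for every $y\perp\ell$. The next lemma is the only place where $p_n<1/2$ is used.

**Lemma 5.1.** *If $p_n<1/2$, there is $y^0\in\mathbb R^n$ with $0<y_j^0<y_n^0$ for $j<n$ such that $\ell\cdot y^0>0$ for every blocking $\ell$.*

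*Proof.* See Appendix D. ∎

**Lemma 5.2.** *Suppose that $0<y_j^0<y_n^0$ for $j<n$. For every $R>0$ there is a closed ball of radius $R$ in $(0,\infty)^n$ with the following property. Each of its points is the endpoint $\varphi(s_+)$ of a spoke with $\varphi'(s_+)=y^0$.*

*Proof.* See Appendix E. ∎

**Proposition 5.1.** *Let $p_n<1/2$. For all large $R$, there is an open ball $\mathbb B$ of radius $R$, with closure in $(0,\infty)^n$, such that:*

*(a) through each point of $\mathbb B$ passes a spoke with $\varphi(s_+)\in\mathbb B$;*

*(b) through each point of $\partial\mathbb B$ passes either such a spoke or an arc with both endpoints in $\mathbb B$.*

*Proof.* Take $y^0$ from Lemma 5.1. The function

$$\ell\mapsto\min\{\ell\cdot Q_\vartheta(y):\ |y|=1,\ y\perp\ell,\ \vartheta\in\{0,\pi/2\}\}$$

is continuous and negative on the compact hemisphere $\{|\ell|=1,\ \ell\cdot y^0\le0\}$. It is therefore below $-1/R$ there for all large $R$. For such an $R$, let $\mathbb B$ be the interior of the ball in Lemma 5.2, with center $x_c$. Prolonging the spokes slightly proves (a).

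Let $x\in\partial\mathbb B$ have inner unit normal $\ell$. If $\ell\cdot y^0>0$, the prolonged spoke enters $\mathbb B$. Otherwise, take a minimizing pair $(y,\vartheta)$. If $\bar y=0$ we may take $\vartheta=0$, since then $Q_0(y)=Q_{\pi/2}(y)$. If $\bar y\ne0$, choose the sign of $y$ so that $\bar y>0$. The short arc with this constant angle, $\varphi(0)=x$ and $\varphi'(0)=y$ satisfies

$$\frac{d}{ds}|\varphi-x_c|^2\Big|_{s=0}=0,\qquad\frac{d^2}{ds^2}|\varphi-x_c|^2\Big|_{s=0}=2+2R\,\ell\cdot Q_\vartheta(y)<0.$$

Thus it enters $\mathbb B$ on both sides of $x$. ∎

### 5.2 Reaching the terminal condition

The next lemma realizes these curves as solutions of (3.5) when $\theta$ is nonzero and random.

**Lemma 5.3.** *Let $\mathbb B$ be as in Proposition 5.1, with center $x_c$, and let $\lambda>1$ satisfy $\sqrt n\ln\lambda\le R/4$. Let $(Y^\circ,Z^\circ)$ be a bounded solution of (3.5) on $[t_0,T]$, where $t_0<T$. Let $D_0$ be $\mathcal F_{t_0}$-measurable with $|D_0-x_c|\le R/2$.*

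*Then (3.5) has a bounded solution $(Y,Z)$ on $[t_0,T]$ with $Y(t_0)=Y^\circ(t_0)+D_0$. With probability at least $1-1/\lambda$, this solution satisfies*

$$|\Pi(\theta+\bar Z)|\le|\theta|+|\bar Z^\circ|\quad\text{on }[t_0,T].\tag{5.3}$$

*Proof.* See Appendix F. ∎

## 6 Numerical illustrations

The experiments in [10] use $\gamma_1=0.5$ and $\gamma_2=0.9$, with $p_2=0.5$ in case (I) and $p_2=0.2$ in case (II). Consider exponential utility in the Black–Scholes market. In case (I), strategy (4.1) is the only equilibrium. In case (II), equilibria are dense among all strategies.

The mechanism can be seen in closed form. Take $\gamma_2=4\gamma_1$ and $(p_1,p_2)=(2/3,1/3)$, so that $g=(1/2,2)$. For $u>0$, follow the unhedged arc

$$\varphi(s)=\big(\ln(1+s),\ \ln(1+(16e^u-1)s)\big),\qquad0\le s\le1,$$

and continue with the same velocity along a hedged arc. Here

$$Q_0(y)=\tfrac1{36}(4y_1-y_2)^2\,(1,4),$$

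so $4\varphi_1'-\varphi_2'$ stays constant and the second arc is a parabola. It meets the line $x_2=4x_1$ at

$$x_1=\ln2+\frac{u}{2+e^{-u}/8}-\frac{u^2}{72}.$$

This expression vanishes at $u\approx37.34$. For that value, the two arcs form a loop that leaves the origin and returns to it. A continuation value moving along the loop meets the terminal condition at either end. The proofs do not use this example.

## 7 Conclusions

For exponential utility with finitely many risk aversions and a bounded market price of risk, the probability of the largest risk aversion decides whether equilibria are dense. When it is at least one half, equilibria are uniformly controlled, and the explicit equilibrium is unique for a deterministic market price of risk. When it is below one half, every strategy is a limit of equilibria. A prediction then requires a further restriction, such as bounded exposure.

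We have not treated power utility, continuous distributions of risk aversion, or unbounded market prices of risk such as that of the CEV model. For $p_n\ge1/2$ and random $\theta$, we have not proved global existence, and our uniqueness result requires the hypothesis of Theorem 4.1(ii).

## Appendices

### A Proof of Lemma 2.1

As long as $\Psi\ge0$, we have $\Psi'\ge A\Psi$. Hence $\Psi(t)\ge e^{At}$ for $t\ge0$, and $k$ is continuous and positive.

Let $X^\circ$ be the deterministic solution of (2.1) for $q=\pi=0$, and let $dN$ denote the last two terms of (2.1). Since $\Psi(t-s)=1+\int_s^t\Psi'(l-s)dl$ for $s\le t$, the stochastic Fubini theorem shows that

$$X(t)=X^\circ(t)+\int_0^T\Psi(t-s)dN(s),\qquad-h\le t\le T,$$

solves (2.1). Gronwall's lemma gives uniqueness. Substituting this formula into $X(T)+\beta M_1(T)$ proves the claim. ∎

### B Proof of Theorem 3.1

**Step 1. Representation and admissibility.** Let $\xi$ be admissible. Jensen's inequality gives

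$$-\mathbb E_t\int_t^T\xi\cdot\theta\,ds\le\frac{Y_j(t)}{g_j}\le\frac{Y_n(t)}{g_n},\tag{B.1}$$

so $Y$ is bounded. Write the positive martingale $L_j(t)=\mathbb E_te^{-g_jG(T)}$ as $dL_j=-L_jv_j\cdot dW$, and put $Z_j=g_j\xi-v_j$. Then

$$\begin{aligned}dY_j&=Z_j\cdot dW+\big(g_j\xi\cdot\theta-\tfrac12|v_j|^2\big)dt\\&=Z_j\cdot(dW+\theta dt)+\tfrac12\big(|\theta|^2-|v_j-\theta|^2\big)dt.\end{aligned}\tag{B.2}$$

The drift of $e^{-Y_j}$ is at least $e^{-Y_j}(\frac14|Z_j|^2-\frac32|\theta|^2)$. Localization yields the stated BMO bound for $Z$.

Conversely, let $(Y,Z)$ be a bounded solution of (3.5). Put $\xi=\Pi(\theta+\bar Z)$ and $v_j=g_j\xi-Z_j$. Then (B.2) holds, so $Z$, $\xi$ and $v_j$ belong to BMO. The process $e^{Y_j-g_jG}$ is a constant multiple of the stochastic exponential of $-\int v_j\cdot dW$, and hence is a true martingale. This proves (3.1) and admissibility.

It remains to show that an admissible $\xi$ is an equilibrium exactly when $\xi=\Pi(\theta+\bar Z)$.

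**Step 2. Sufficiency.** Let $\mathbb P^j$ have density $L_j(T)/L_j(0)$. Under this measure, $W+\int v_jdt$ is Brownian. Put $\chi=\xi'-\xi$ and $N(s)=\int_t^s\chi\cdot(dW+\theta\,dl)$. By Jensen's inequality,

$$\begin{aligned}\bar\gamma\big(J^{\xi^{t,\varepsilon}}(t)-J^\xi(t)\big)&=-\sum_j\frac{p_j}{g_j}\ln\mathbb E^j_te^{-g_jN(t+\varepsilon)}\\&\le\sum_jp_j\,\mathbb E^j_t\int_t^{t+\varepsilon}\chi\cdot(\theta-v_j)ds.\end{aligned}\tag{B.3}$$

Apply Lebesgue's differentiation theorem to functions with values in $L^1(\mathbb P^j)$. For almost every $t$, the last sum divided by $\varepsilon$ converges in probability to the value at $t$ of

$$\chi\cdot(\theta-\bar v)=(\xi'-\xi)\cdot(\theta+\bar Z-\xi).$$

This is nonpositive if $\xi=\Pi(\theta+\bar Z)$.

**Step 3. Necessity.** Put $\hat\xi=\Pi(\theta+\bar Z)$ and $\chi=(\hat\xi-\xi)1_{\{|\hat\xi-\xi|\le i\}}$ for an integer $i$. Then $\xi'=\xi+\chi$ is a strategy in BMO, and $\sup_s|N(s)|$ has all exponential moments under each $\mathbb P^j$. By $-\ln x\ge1-x$ and Itô's formula, the left side of (B.3) is at least

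$$\sum_jp_j\,\mathbb E^j_t\int_t^{t+\varepsilon}e^{-g_jN(s)}\Big[\chi\cdot(\theta-v_j)-\tfrac12g_j|\chi|^2\Big]ds.$$

The bracket belongs to $L^2([0,T];L^2(\mathbb P^j))$, and $e^{-g_jN(s)}\to1$ in $L^2(\mathbb P^j)$ as $s\downarrow t$. At its Lebesgue points, the lower bound divided by $\varepsilon$ therefore converges in probability to

$$\chi\cdot(\theta+\bar Z-\xi)-\tfrac12|\chi|^2=\chi\cdot(\theta+\bar Z-\hat\xi)+\tfrac12|\chi|^2\ge\tfrac12|\chi|^2.$$

Condition (3.3) forces $\chi=0$ almost everywhere. Letting $i\to\infty$ gives $\xi=\hat\xi$. ∎

### C Proof of Theorem 4.1

For $\ell\in\mathbb R^n$, write $z^\ell=\sum_j\ell_jz_j$.

**Step 1. An inequality for the generator.** Let $\ell^*_j=p_j/(1-p_n)$ for $j<n$, and let $\ell^*_n=-1$. Given $(\theta,z)$, put

$$\xi=\Pi(\theta+\bar z),\qquad v_j=g_j\xi-z_j,\qquad v_*=\sum_{j<n}\ell^*_jv_j.$$

Convexity and the identity $\bar v=p_nv_n+(1-p_n)v_*$ give

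$$-\tfrac12\sum_j\ell_j^*|v_j|^2\le\tfrac12\big(|v_n|^2-|v_*|^2\big)=(v_n-v_*)\cdot\bar v-\big(p_n-\tfrac12\big)|v_n-v_*|^2.$$

We have $v_n-v_*=z^{\ell^*}-(\ell^*\cdot g)\xi$. Since $\mathcal K$ is a cone, we also have $\xi\cdot(\theta-\bar v)=0$. For $p_n\ge1/2$, it follows that

$$\ell^*\cdot f(\theta,z)\le z^{\ell^*}\cdot\bar v.\tag{C.1}$$

**Step 2. Proof of (i).** By (C.1), $\ell^*\cdot Y$ is a bounded supermartingale under the measure that makes $W+\int\bar v\,dt$ Brownian. Its terminal value is zero, so $\ell^*\cdot Y\ge0$. With (B.1), this gives

$$Y_n\le\sum_{j<n}\ell_j^*Y_j\le g_*Y_n,\qquad g_*:=\sum_{j<n}\ell_j^*\frac{g_j}{g_n}<1.$$

Thus $Y_n\le0$, and then every $Y_j\le0$. The lower bound follows from the second line of (B.2), under the measure that makes $W+\int\theta\,dt$ Brownian. Theorem 3.1 gives the BMO bound.

**Step 3. Two solutions stay close.** Let $(Y^\circ,Z^\circ)$ be a bounded solution with $Z^\circ$ bounded, and let $(Y,Z)$ be any bounded solution. Put $D=Y-Y^\circ$ and $\zeta=Z-Z^\circ\in{\rm BMO}$. By (3.4), the drift of $D$ differs from $f(0,\zeta)$ by at most $K(1+|\zeta|)$.

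We claim that

$$\ell\cdot f(0,\zeta)\le K|\zeta||\zeta^\ell|\qquad\text{for }\ell=e_j,\quad\ell=\frac{e_n}{g_n}-\frac{e_j}{g_j},\quad\ell=\ell^*.$$

The first case holds because $f_j(0,\cdot)\le0$, and the third is (C.1). In the second case, with $\xi=\Pi(\bar\zeta)$, the left side is at most

$$\frac{g_j}{2}\big(|\xi-\zeta_j/g_j|^2-|\xi-\zeta_n/g_n|^2\big)\le K|\zeta||\zeta^\ell|.$$

For each such $\ell$, choose the measure under which $W+\int K|\zeta|\,\zeta^\ell/|\zeta^\ell|\,dt$ is Brownian, with $0/0=0$. Its kernel is in BMO. Under this measure, $\zeta$ is still in BMO and the drift of $\ell\cdot D$ is at most $K(1+|\zeta|)$.

Suppose that $D=0$ on $[t_1,T]$. Conditional expectation and the Cauchy–Schwarz inequality give $\ell\cdot D(t)\ge-K\sqrt{t_1-t}$ for $t\le t_1$, with $K$ independent of $t_1$. Up to errors of order $\sqrt{t_1-t}$, we therefore have

$$D_j\ge0,\qquad D_j\le\frac{g_j}{g_n}D_n,\qquad D_n\le\sum_{j<n}\ell_j^*D_j.$$

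Since $g_*<1$, we conclude that

$$|D(t)|\le K\sqrt{t_1-t}.\tag{C.2}$$

**Step 4. Uniqueness.** By (3.4), the drift of $D$ is bounded by $K(|\zeta|+|\zeta|^2)$. The drift of $|D|^2$ is thus at least

$$|\zeta|^2-2K|D|(|\zeta|+|\zeta|^2).$$

When $|D|\le1/(4K)$, this is at least $-2K^2|D|^2$. By (C.2) and Gronwall's lemma, $D$ vanishes on an interval of fixed length to the left of $t_1$. Iterating from $t_1=T$ proves (ii).

If $\theta$ is deterministic, then $Z^\circ=0$ and $Y^\circ(t)=-\int_t^Tf(\theta,0)ds$ solve (3.5). The resulting strategy is $\xi=\Pi(\theta)=\theta$, which proves (iii).

Finally, let $\theta$ be deterministic, let $p_n$ be arbitrary, and let $\xi$ be a bounded equilibrium. If $D=0$ on $[t_1,T]$, then $Y(t_1)$ is deterministic and

$$Y_j(t)-Y_j(t_1)=\ln\mathbb E_te^{-g_j(G(t_1)-G(t))}=O(t_1-t).$$

This gives (C.2) directly, so Step 4 proves the last assertion of Remark 4.1. ∎

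### D Proof of Lemma 5.1

Write $g^2=(g_1^2,\dots,g_n^2)$. We first show that every blocking $\ell$ satisfies

$$\ell_n>0,\qquad\text{or}\qquad\ell_n=0\ \text{ and }\ \ell\cdot g^2>0.\tag{D.1}$$

This is clear if $\ell$ has no negative coordinate. It cannot have two, because a nonzero $y\perp\ell$ supported on those two coordinates would give $\ell\cdot Q_{\pi/2}(y)<0$.

Suppose that $\ell$ has exactly one negative coordinate, and rescale so that $\ell_i=-1$. Put $\Sigma=\sum_{j\ne i}\ell_j$. Testing $Q_{\pi/2}$ with $y_i=\Sigma$ and $y_j=1$ for $j\ne i$ gives $\Sigma-\Sigma^2\ge0$. Hence $\Sigma\le1$.

*Case $\ell\cdot g=0$.* Here $g_i=\sum_{j\ne i}\ell_jg_j$, which forces $i\ne n$ and $\Sigma>0$. Moreover,

$$\ell\cdot g^2=\sum_{j\ne i}\ell_j(g_j-g_i)^2+(1-\Sigma)g_i^2>0.$$

*Case $\ell\cdot g\ne0$.* If $\bar w=0$, then $y=w-\frac{\ell\cdot w}{\ell\cdot g}g$ is orthogonal to $\ell$ and satisfies $y-\bar yg=w$. Testing $Q_0$ therefore gives $\sum_j\ell_jw_j^2\ge0$ whenever $\bar w=0$.

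Choose $w_i=-(1-p_i)/p_i$ and $w_j=1$ for $j\ne i$. We obtain $(1-p_i)^2/p_i^2\le\Sigma\le1$, so $p_i\ge1/2$. Since $p_n<1/2$, this implies $i\ne n$. The choice $w=e_n/p_n-e_i/p_i$ now gives $\ell_n\ge p_n^2/p_i^2>0$. This proves (D.1).

Take $y^0=e_n+\epsilon g^2$ with $\epsilon>0$. Suppose that the conclusion fails along a sequence $\epsilon\downarrow0$. The offending blocking vectors satisfy $0\le\ell_n\le-\epsilon\,\ell\cdot g^2$. The set of blocking unit vectors is compact, so a subsequence converges to a blocking vector with $\ell_n=0$ and $\ell\cdot g^2\le0$. This contradicts (D.1). ∎

### E Proof of Lemma 5.2

Read a spoke from its outer end, and put $y(l)=\varphi'(s_+-l)$. We must find a Lipschitz control $\vartheta$, equal to $\pi/2$ near the final time, such that

$$\dot y=Q_\vartheta(y),\qquad y(0)=y^0,\qquad\int y\,dl=x.\tag{E.1}$$

The coordinates of $y$ are nondecreasing. Hence $y$ stays positive, and every attainable $x$ lies in $(0,\infty)^n$. We call $\int y\,dl$ the *displacement*, and its first $n-1$ coordinates the *lower displacement*. For $u>0$, the scaling $y(l)\mapsto uy(ul)$, with the control rescaled accordingly, preserves both the equation and the displacement.

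**Step 1. Relaxation and words.** Let $\mathcal U=\{y:0\le y_j<y_n\text{ for }j<n\}$. Starting from $y\in\mathcal U$, the flow of $Q_{\pi/2}$ has coordinates $y_j/(1-ly_j)$. We call this flow *relaxation*. As $l\uparrow1/y_n$, its direction tends to $e_n$ and its $n$-th displacement tends to infinity. For $j<n$, its $j$-th displacement tends to $-\ln(1-y_j/y_n)$.

A *word* is a finite concatenation of flows of $Q_0$ and $Q_{\pi/2}$ that starts at $e_n$ and ends in $\mathcal U$. Its *value* is the lower displacement of the word followed by complete relaxation.

Suppose that a word ends at $y$, and append the flow of $Q_0$ for a time $\tau$. Differentiating the value at $\tau=0$ gives the vector $V(y)\in\mathbb R^{n-1}$ with

$$V_j(y)=y_j+\frac{\dot y_jy_n-\dot y_ny_j}{y_n(y_n-y_j)}=\frac{2\bar y\,y_jy_n(g_n-g_j)+\bar y^2(g_j^2y_n-g_n^2y_j)}{y_n(y_n-y_j)}.$$

Let $\mathcal O$ consist of the endpoints of words that have distinct positive coordinates. A short flow of $Q_0$ from $e_n$ gives $y_j=\tau g_j^2p_n^2+O(\tau^2)$ for $j<n$, so $\mathcal O$ is nonempty. From any point of $\mathcal O$, both flows remain in $\mathcal O$ for a short time.

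**Step 2. The vectors $V(y)$, $y\in\mathcal O$, span $\mathbb R^{n-1}$.** For $n=2$, this follows from $V_1(e_2)=g_1^2p_2^2>0$ and continuity. Let $n\ge3$, and use the coordinates

$$\rho=1/y_n,\qquad m_j=1/y_j-1/y_n\quad(j<n).$$

Relaxation changes $\rho$ and fixes $m$. For fixed $m$, the function

$$\bar y=\frac{p_n}{\rho}+\sum_{j<n}\frac{p_j}{\rho+m_j}$$

has $n\ge3$ distinct poles. This has the following consequence.

$(*)$ If $P_1$ and $P_2$ are polynomials in $\rho$, $\deg P_2\le2$, and $P_1+\bar yP_2=0$ on an interval, then $P_1\equiv0$.

Indeed, $P_2$ must vanish at every pole, so it is identically zero.

In these coordinates,

$$V_j=\frac{\rho\bar y}{m_j}\Big[2(g_n-g_j)+\bar y\big(g_j^2(\rho+m_j)-g_n^2\rho\big)\Big].\tag{E.2}$$

Along the flow of $Q_0$,

$$\dot m_j=\bar y\Big[2\big(g_j(\rho+m_j)-g_n\rho\big)-\bar y\big(g_j^2(\rho+m_j)^2-g_n^2\rho^2\big)\Big].\tag{E.3}$$

Let $\mathcal N$ be the space of vectors $u\in\mathbb R^{n-1}$ such that $\sum_ju_j/m_j=0$ on $\mathcal O$. If $u\in\mathcal N$, differentiation along $Q_0$ gives $\sum_ju_j\dot m_j/m_j^2=0$ on $\mathcal O$. Vary $\rho$ by relaxation, apply $(*)$ using (E.3), and evaluate the resulting polynomial at $\rho=0$. This gives $\sum_jg_ju_j/m_j=0$. Hence $(g_ju_j)_j\in\mathcal N$.

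By iteration, $\sum_jg_j^iu_j/m_j=0$ for all integers $i\ge0$. The $g_j$ are distinct, so the Vandermonde determinant gives $\mathcal N=\{0\}$.

Now suppose that $\ell\in\mathbb R^{n-1}$ is orthogonal to $V(y)$ for every $y\in\mathcal O$. By (E.2) and $(*)$, the vector $(\ell_j(g_n-g_j))_j$ belongs to $\mathcal N$. Thus $\ell=0$, as required.

**Step 3. Large balls of displacements.** Choose $n-1$ words whose endpoints give linearly independent vectors $V$. Append to the $i$-th word the flow of $Q_0$ for time $\tau_i$, and let $H(\tau)$ be the sum of their values. The derivative of $H$ is invertible for small $\tau$. Hence $H$ maps some compact set $\mathcal T\subset(0,\infty)^{n-1}$ homeomorphically onto a closed ball, say with center $\hat x$ and radius $2\varrho$.

Fix an integer $N$ and a large number $L$. For $\tau\in\mathcal T$, construct a control as follows.

- Starting from $y^0$, relax until $y_n$ has been multiplied by $L$.
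- Run the list of $n-1$ extended words $N$ times. At the start of each word, rescale time as if the current $y_n$ were one.
- Before, between and after the pieces of each word, insert linear transitions of $\vartheta$ of rescaled duration $1/L$, so that the control is Lipschitz.
- After each word, relax until $y_n$ has again been multiplied by $L$.

After each relaxation, $y/y_n=e_n+O(1/L)$. By continuous dependence for ODEs, the construction is well defined for large $L$, and its lower displacement converges to $NH(\tau)$ uniformly on $\mathcal T$ as $L\to\infty$.

For fixed $L$, any sufficiently large $x_n$ can be obtained exactly as the $n$-th displacement by prolonging the last relaxation. This changes the lower displacement by $O(1/L)$, uniformly in $x_n$. Denote the resulting lower displacement by $I(\tau)$. It is continuous in $\tau$. Fix $L$ so large that $|I-NH|\le N\varrho$ on $\mathcal T$ for all these $x_n$.

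Let $x'\in\mathbb R^{n-1}$ satisfy $|x'-N\hat x|\le N\varrho$. The continuous map

$$u\mapsto u-N^{-1}\big(I(H^{-1}(u))-x'\big)$$

sends the closed ball $H(\mathcal T)$ into itself. Brouwer's theorem gives $\tau$ with $I(\tau)=x'$. Thus (E.1) is solvable for $x=(x',x_n)$ whenever $|x'-N\hat x|\le N\varrho$ and $x_n$ exceeds a fixed bound. For $N\varrho\ge R$, this set contains a closed ball of radius $R$. ∎

### F Proof of Lemma 5.3

We construct $\zeta=Z-Z^\circ$ and $D=Y-Y^\circ$ forward in time, starting from $D(t_0)=D_0$. Put $\kappa=1+|\theta|+|Z^\circ|$. The required equation is

$$dD_j=\zeta_j\cdot dW+\big(f_j(0,\zeta)+\mathcal R_j\big)dt,\tag{F.1}$$

where $\mathcal R=f(\theta,Z^\circ+\zeta)-f(\theta,Z^\circ)-f(0,\zeta)$. By (3.4),

$$|\mathcal R|\le K\kappa(\kappa+|\zeta|).$$

We shall keep $D$ bounded and bring it to zero before $T$. From then on we take $\zeta=0$, so that $D$ stays at zero.

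**Step 1. Phases.** Fix $0<\delta\le1$ with $\delta^2<T-t_0$; it will be reduced later. The construction consists of consecutive phases. In each phase, a scalar process $s$ starts inside an interval and runs until it reaches an endpoint. It solves

$$ds=\Lambda\,\nu(\vartheta(s))\cdot dW,\qquad dc=\Lambda^2dt.$$

The clock $c$ starts from zero at $t_0$ and is never reset. There are two kinds of phase.

In an *ordinary phase* on an arc $\varphi$, put

$$\Lambda=\frac{\kappa(1+c)^2}{\delta},\qquad\zeta_j=\Lambda\varphi_j'(s)\nu(\vartheta(s)),$$

and define $D$ by (F.1). Equations (5.1) and (5.2) and Itô's formula give

$$d(D-\varphi(s))=\mathcal R\,dt,\qquad|\mathcal R|dt\le K\kappa\Lambda\,dt=\frac{K\delta\,dc}{(1+c)^2}.\tag{F.2}$$

A *radial phase* takes place on an interval $[0,s']$ with $s'\le1$, and has $\vartheta\equiv\pi/2$. It starts with $D_j=\ln(1+sw_j)$, where $w$ lies in a fixed compact subset of $(0,\infty)^n$. Put

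$$\Lambda=\frac{\kappa(1+c)^2}{\delta s},\qquad\zeta_j=-\frac{\Lambda w_j}{1+sw_j}\iota_1,\qquad dw_j=\frac{1+sw_j}{s}\mathcal R_j\,dt.$$

By (5.1) and Itô's formula, $D_j=\ln(1+sw_j)$ solves (F.1). As long as $w$ remains in a slightly larger compact subset of $(0,\infty)^n$,

$$|dw|\le\frac{K\kappa\Lambda}{s}dt=\frac{K\delta\,dc}{(1+c)^2}.\tag{F.3}$$

For small $\delta$, therefore, $w$ does remain there and has a limit at the end of the phase. If the phase ends at $s=0$, then $D=0$ exactly.

Both kinds of phase are well defined in the given filtration. The equations for $(s,c)$ have locally Lipschitz coefficients and are driven by $\int\kappa\,dW$ and $\int\kappa^2dt$. They have unique strong solutions until exit or explosion [19, Chapter V]. Given $(s,c)$, the equation for $w$ is a pathwise locally Lipschitz ODE.

Since $dt\le\delta^2(1+c)^{-4}dc$, all phases together take less than $\delta^2$ units of time. If a phase did not end, its clock would tend to infinity within that time. But $s$ is a Brownian motion in the clock $c$, so it reaches an endpoint at a finite value of $c$. Its exit probabilities are those of Brownian motion.

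**Step 2. Moves.** Let $x=\varphi(s_0)$ be a point through which one of the curves in Proposition 5.1 passes. We describe a *move* that starts when $|D-x|\le\varrho$.

For an arc with both endpoints in $\mathbb B$, run one ordinary phase from $s_0$. By (F.2), $D$ finishes within $\varrho+K\delta$ of an endpoint.

For a spoke, choose $s_1>0$ such that $2s_1\le\min(1,s_0)$ and $\vartheta=\pi/2$ on $[0,2s_1]$. Let $\Phi(\cdot,w)$ solve (5.2) with the same control and with $\Phi(0,w)=0$, $\Phi'(0,w)=w$. For $w$ near $\varphi'(0)$, this is a spoke on $[0,s_+]$ that depends Lipschitz continuously on $w$ in the $C^1$ norm. On $[0,2s_1]$, it is given by $\Phi_j(s,w)=\ln(1+sw_j)$. Start with $s=s_0$ and $w=\varphi'(0)$, and alternate the following two phases.

- Run an ordinary phase on the restriction of $\Phi(\cdot,w)$ to $[s_1,s_+]$. If it ends at $s_+$, the move is over.
- If it ends at $s_1$, reset $w_j=(e^{D_j}-1)/s_1$ and run a radial phase on $[0,2s_1]$. If that phase ends at zero, the whole construction stops. Otherwise return to the ordinary phase with the current $w$.

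The reset does not change $D$. It changes $w$ by at most $K|D-\Phi(s_1,w)|$, and $D=\Phi(s,w)$ holds exactly at the start of the next ordinary phase. Summing (F.2) and (F.3), and using $\int_0^\infty(1+c)^{-2}dc=1$, we find that the total variation of $w$ is at most $K(\varrho+\delta)$. For small $\varrho$ and $\delta$, the parameter therefore never leaves the neighborhood in which these estimates hold.

Each radial phase ends at zero with conditional probability $1/2$, so the move has finitely many phases. Since $s$ is a bounded martingale throughout, the move ends at $D=0$ with conditional probability $1-s_0/s_+>0$. Otherwise it ends within $K(\varrho+\delta)$ of $\varphi(s_+)\in\mathbb B$.

Thus every $x\in\overline{\mathbb B}$ has an open neighborhood on which its move is available for all sufficiently small $\delta$. The move keeps $D$ in a fixed bounded set, and ends either at zero or in a fixed compact set $\mathcal C_x\subset\mathbb B$. For $x\in\mathbb B$, we choose a spoke move.

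**Step 3. Termination.** Cover $\partial\mathbb B$ by finitely many of these neighborhoods. Choose a compact set $\mathbb B_1\subset\mathbb B$ containing the associated sets $\mathcal C_x$ and all points of $\overline{\mathbb B}$ not yet covered. Cover $\mathbb B_1$ by finitely many neighborhoods of spoke moves. Take $\delta$ small enough for all the selected moves.

When $D\in\mathbb B_1$, use the first available spoke move. When $D\in\mathbb B\setminus\mathbb B_1$, use the first available move from the boundary cover. Repeat until the construction stops at zero.

At least one of any two consecutive moves is a spoke move, and the selected spoke moves have termination probabilities bounded away from zero. Hence there are almost surely finitely many moves. The final value of $c$ is finite, so $\int|\zeta|^2dt<\infty$. The process $D$ is bounded and reaches zero before $T$.

**Step 4. The initial phase.** To obtain (5.3), precede Step 3 by one radial phase on $[0,1]$. Start it at $s=1/\lambda$ with $w_j=\lambda(e^{(D_0)_j}-1)$. These vectors lie in a fixed compact subset of $(0,\infty)^n$.

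The phase ends at zero with probability $1-1/\lambda$. Otherwise each coordinate of $D$ has changed by at most $\ln\lambda+K\delta$. For small $\delta$, we then have $D\in\mathbb B$, and Step 3 applies.

During this phase, $\bar\zeta$ is a negative multiple of $\iota_1$, so $\Pi(\bar\zeta)=0$. Hence $|\Pi(\theta+\bar Z^\circ+\bar\zeta)|\le|\theta|+|\bar Z^\circ|$. The same bound holds after termination. This proves (5.3) on the event that the initial phase ends at zero. ∎

### G Proof of Theorem 5.1

**Step 1. A solution near $T$.** We use the small-data contraction argument of Tevzadze [23]. Given $z\in{\rm BMO}$ on $[t_0,T]$, put $Y(t)=-\mathbb E_t\int_t^Tf(\theta,z)ds$, and let $Z$ be its martingale integrand. Itô's formula for $|Y|^2$ gives

$$\|Y\|_\infty+\|Z\|_{\rm BMO}\le K\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|f(\theta,z)|ds\Big\|_\infty,$$

and the same estimate holds for differences. On the set $\|z\|_{\rm BMO}\le\sqrt{T-t_0}$, inequality (3.4) bounds the right side by $K(T-t_0)$. It also bounds the Lipschitz constant of $z\mapsto Z$ by $K\sqrt{T-t_0}$.

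For $t_0$ close to $T$, we thus obtain a bounded solution $(Y^\circ,Z^\circ)$ on $[t_0,T]$ with $|Y^\circ|\le1$ and $\|Z^\circ\|_{\rm BMO}^2\le T-t_0$. Choose $t_0>T-\varepsilon$ so close to $T$ that

$$\mathbb P\Big(\int_{t_0}^T\big(|\xi^*|+|\theta|+|\bar Z^\circ|\big)^2dt>\varepsilon\Big)\le\frac\varepsilon3.\tag{G.1}$$

**Step 2. Imitating $\xi^*$.** Set $Z_j^*=g_j\xi^*-\theta$. Then $\Pi(\theta+\bar Z^*)=\xi^*$. Define the continuous process $U$ by

$$U_j(t)=\int_0^tZ_j^*\cdot dW+\int_0^tf_j(\theta,Z^*)ds.$$

Put $\lambda=3/\varepsilon$. Take a ball from Proposition 5.1 with radius so large that

$$\mathbb P\Big(\sup_{t\le T}|U(t)|\ge\frac R8\Big)\le\frac\varepsilon3,\qquad1+T\|f(\theta,0)\|_\infty\le\frac R8,\qquad\sqrt n\ln\lambda\le\frac R4.$$

Choose any $Y(0)$ with $|Y(0)-x_c|\le R/8$. On $[0,t_0)$, use $Z=Z^*$ until $|U|$ first reaches $R/8$, and use $Z=0$ afterward. Define $Y$ by the dynamics in (3.5). It is bounded, and

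$$|Y(t_0)-Y^\circ(t_0)-x_c|\le3R/8.$$

Lemma 5.3 extends $(Y,Z)$ to a bounded solution on $[0,T]$. By Theorem 3.1, $\xi=\Pi(\theta+\bar Z)$ is an equilibrium.

Outside three events, each of probability at most $\varepsilon/3$, we have $\xi=\xi^*$ on $[0,t_0)$, inequality (5.3) holds, and the integral in (G.1) is at most $\varepsilon$. This proves (i). The radius $R$ may be arbitrarily large, and $Y(0)$ is arbitrary within distance $R/8$ of $x_c$. Together with (3.2), this proves (ii).

**Step 3. The condition at every time.** Let $\theta$ be deterministic and $\xi^*$ bounded. We may take $Z^\circ=0$. Fix $t<T$. In this step, constants may be finite $\mathcal F_t$-measurable random variables.

Define a stopping time $\tau>t$ as follows. If $t<t_0$, let $\tau=t_0$. If the construction has already stopped, let $\tau=T$. During a phase, stop when $c$ has increased by one or when $s$ has moved by half its current distance from the nearer endpoint.

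On $[t,\tau)$, the processes $\xi$ and $v_j$ are bounded, and so is $\Lambda$ during a phase. A fourth-moment estimate gives $\mathbb P^j(\tau<t+\epsilon\mid\mathcal F_t)=O(\epsilon^2)$.

Use (B.3) with interval length $\epsilon$, and split its integrals at $\tau$. The part after $\tau$ is $O(\epsilon^2)$, because $\chi$ and $v_j$ belong to BMO under $\mathbb P^j$. Since $\chi\cdot(\theta-\bar v)\le0$, the part before $\tau$ is at most

$$\sum_jp_j\,\mathbb E_t\int_t^{(t+\epsilon)\wedge\tau}\chi\cdot(\theta-v_j)\Big(\frac{L_j(l)}{L_j(t)}-1\Big)dl.$$

The boundedness of $v_j$ on $[t,\tau)$ gives $\mathbb E_t|L_j(l\wedge\tau)/L_j(t)-1|^2\le K(l-t)$. By the Cauchy–Schwarz inequality, the last display is at most

$$K\epsilon\Big(\mathbb E_t\int_t^{t+\epsilon}|\chi|^2dl\Big)^{1/2}=o(\epsilon).$$

Thus (3.3) holds at $t$, which proves (iii). ∎
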